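\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\clip}{clip}

\title{\Large Chiseling at Every Step: Sharp Conditions for Valid and Exact Subgroup Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Chiseling}, introduced by Cheng, Spector, and Janson, selects a subgroup with a positive mean response by interactively shrinking a region and testing it along the way. For general outcomes, its validity theorem requires four moments and a fixed floor on every nonzero test level, so that only boundedly many regions can be tested. We prove that two moments suffice and that the floor may be as low as $e^{-o(n)}$. Any number of regions may be tested if the outcome is non-lattice, or if one asymptotically negligible random perturbation is added. Without either provision, $o(\sqrt n)$ regions may be tested. Counterexamples show that the moment condition, the floor, and the order $\sqrt n$ are all sharp. We also show that the critical values need not be clipped, and that the unclipped test is asymptotically exact at the boundary of the global null. Under somewhat stronger conditions we give a dimension-free, finite-sample error bound that depends on the sample sizes only through the smallest one tested.
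\end{abstract}

\section{Introduction}

\subsection{Motivation}

Suppose an investigator is searching a clinical trial for patients who benefit from a drug. Chiseling \cite{CSJ} lets her remove unpromising parts of the covariate space, learn from the patients she has removed, and test the average effect among those who remain. She obtains a new candidate subgroup with every patient removed. May she test all of them?

For binary regression she may, using an exact binomial test. For general outcomes, including inverse probability weighted outcomes in a trial, the tests rest on a Gaussian approximation. The main validity theorem for these tests \cite[Section~3.6]{CSJ} gives asymptotic Type I error at most $\alpha$ when
\begin{equation}\label{eq:old}
\E Y^4<\infty,\qquad \Var(Y\mid X)>0\ \text{a.s.},\qquad n_t\ge pn\ \text{ and }\ \alpha_t\ge\alpha_{\min}\ \text{ whenever }\alpha_t>0 .
\end{equation}
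Here $n_t$ and $\alpha_t$ are the sample size and level at stage $t$, and $p,\alpha_{\min}>0$ are fixed. The last condition bounds the number of tests, however large the trial. The critical values are also clipped at zero, and the theorem makes no claim of exactness.

\subsection{Our contribution}

Theorem~\ref{thm:main} replaces the fourth moment in \eqref{eq:old} by the second, and $\alpha_{\min}$ by $e^{-o(n)}$. It allows $o(\sqrt n)$ tests for all outcomes, and arbitrarily many for non-lattice outcomes or for a slightly randomized test. It also removes the clipping and proves asymptotic exactness.

Theorem~\ref{thm:finite} drops the requirement $n_t\ge pn$ as well. Under conditional moments of order $2+\delta$ and quantitative versions of the other conditions, the Type I error is at most $\alpha+Cn_{\min}^{-c}$ for every $n$, where $n_{\min}$ is a lower bound on the tested sample sizes.

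Theorem~\ref{thm:sharp} shows that validity can fail with moments of every order below two, with levels $e^{-\gamma n}$, or with $\gamma\sqrt n$ tests of a lattice outcome, for any $\gamma>0$. As in \cite{CSJ}, the positive results assume nothing about the dimension of $X$ or the learning algorithm.

\subsection{Related work}

\textbf{Chiseling.} The procedure, the untarnishedness of its regions, and its multiplicative error budget are due to \cite{CSJ}, which has the strongest earlier guarantees we know of. An appendix of that paper allows $n_{\min}\to\infty$ at any rate. That result keeps fourth moments and the fixed floor, and it modifies the test to ignore truncation from stages with much larger samples. The authors identify variance estimation as the obstacle to analyzing the unmodified test, and they suggest that the clipping might be relaxed. Theorem~\ref{thm:finite} addresses both points. We do not treat their extension to cross-fitted outcomes.

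\textbf{Sequential and selective testing.} Spreading a level over many looks follows Lan and DeMets \cite{LD}. Truncated Gaussian pivots are standard in selective inference \cite{Lee}. Tian and Taylor study them for non-Gaussian data \cite{TT17} and use randomization to improve their behavior \cite{TT18}. Our randomized test is in that spirit. The difficulty specific to our problem is that the truncation point is built recursively from many earlier tests, each with an estimated variance.

\textbf{Probabilistic tools.} We use the Gaussian coupling of Zaitsev \cite{Z}, the mean central limit theorem \cite{G}, and band-limited smoothing as in Stone's local limit theorem \cite{S}. Lemma~\ref{lem:reserve} is a variant of results on sequentially determined regions in \cite{Fraser,CSJ}.

\section{Problem statement: chiseling with many tests}

The data $(X_i,Y_i)_{i=1}^n$ are i.i.d.\ copies of $(X,Y)\in\mathcal X\times\mathbb R$. For a region $\R\subseteq\mathcal X$, put $\mu(\R)=\E[Y\mid X\in\R]$ and $\Vol(\R)=\Prb(X\in\R)$. After shifting $Y$ we may take the cutoff to be zero, so a nonempty $\R$ is \emph{null} if $\mu(\R)\le0$. The \emph{Type I error} of a procedure is the probability that it reports a null region. We fix a target $\alpha\in(0,1)$.

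Chiseling starts with $\R_0=\mathcal X$ and the trivial $\sigma$-algebra $\F_0$. It runs through stages $t=0,\dots,m$, where $m$ may depend on $n$ in any way. At stage $t$ the analyst makes $\F_t$-measurable choices of a level $\alpha_t$, a score $f_t:\mathcal X\to\mathbb R$, and a cap $c_t\in\mathbb R\cup\{\infty\}$. The next region is
\[
\R_{t+1}=\Bigl\{x\in\R_t: f_t(x)>c_t\wedge\min_{i:X_i\in\R_t}f_t(X_i)\Bigr\},
\]
and $\F_{t+1}$ adds the data points in $\R_t\setminus\R_{t+1}$ to $\F_t$. Test results are not part of $\F_t$, so regions and levels remain defined after a rejection. We condition on any auxiliary randomness used by the analyst. Write
\[
a_t=-\log(1-\alpha_t),\qquad A_t=\sum_{s\le t}a_s,\qquad A=-\log(1-\alpha).
\]
We always require $A_m\le A$, and call the budget \emph{exact} if $A_m=A$ a.s. Stage $t$ is \emph{tested} if $\alpha_t>0$. A \emph{switch} is a tested stage whose region is null while the previously tested region was not, or conversely.

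Let $n_t$ count the points in $\R_t$. We use one result of \cite{CSJ} (Corollary~3.3 there), called \emph{untarnishedness}: given $\F_t$, these $n_t$ points are i.i.d.\ from the law of $(X,Y)$ given $X\in\R_t$, and the same holds when $t$ is a stopping time.

\medskip
\noindent\textbf{Notation and conventions.} The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\lambda=\varphi/\Phi$. We write $\wedge$ and $\vee$ for minimum and maximum, and $\clip_I$ for projection onto an interval $I$. The minimum of an empty set is $\infty$. Positive constants $C,c$ may change from line to line.

\section{Methodology}

\subsection{Overview of our approach}

Let $S_t$ and $Q_t$ be the sums of $Y_i$ and $Y_i^2$ over the points in $\R_t$, and let $D_t=S_0-S_t$ be the revealed sum. All of chiseling's tests can be written as comparisons of the single number $S_0$ with a decreasing threshold. The argument of \cite{CSJ} pays one normal approximation error per test. We avoid this in three steps.

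First, we bound the excess Type I error by the mean of a weighted sum of threshold indicators. Because the regions are nested, $t\mapsto\mu(\R_t)\Vol(\R_t)$ has total variation at most $\E|Y|$. This lets us choose weights for which the sum telescopes to coefficients of total size $O(\sqrt n)$, whatever the number of tests. Second, we show that a random shift of $S_0$, of size a small multiple of $\sqrt n$, hardly changes the mean of this sum. Only this step is sensitive to a lattice. Third, we write the smoothed sum as an integral over the error budget. Each test then contributes an approximation error proportional to its own level.

\subsection{Design of the tests and main validity results}

For $a\ge0$, $b\in(-\infty,\infty]$, and $s>0$, define $\psi_a(b,s)=s\,\Phi^{-1}\bigl(e^{-a}\Phi(b/s)\bigr)$.

\begin{definition}[Gaussian tests]\label{def:test}
Fix $\ell\in\{0,-\infty\}$ and put $\hat s_t=(Q_t-S_t^2/n_t)^{1/2}$. Starting from $B_{-1}=\infty$, set
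\begin{equation}\label{eq:rec}
B_t=B_{t-1}\wedge\Bigl(D_t+\bigl[\ell\vee\psi_{a_t}(B_{t-1}-D_t,\hat s_t)\bigr]\Bigr)
\end{equation}
if $t$ is tested and $\hat s_t^2>0$, and $B_t=B_{t-1}$ otherwise. Let $\tau=\min\{t:S_0>B_t\}$. Report $\R_\tau$ if $\tau<\infty$, and nothing otherwise. The test is \emph{clipped} if $\ell=0$ and \emph{unclipped} if $\ell=-\infty$.

The \emph{jittered} version replaces every $S_t$ by $S_t+\xi$. Here $\xi$ is a single independent draw from the uniform law on $[-r_n,r_n]$, hidden from the analyst.
\end{definition}

The clipped test without jitter is exactly the test of \cite{CSJ}, whose truncation level is $(B_{t-1}-D_t)/n_t$. We say that the \emph{exactness conditions} hold if $\E[Y\mid X]=0$ a.s., the budget is exact, and the test is unclipped.

\begin{theorem}[Validity and exactness for general $Y$]\label{thm:main}
Assume $\E Y^2<\infty$ and $\Var(Y\mid X)>0$ a.s. Fix $p\in(0,1)$ and a sequence $\gamma_n\to0$, and suppose that every tested stage has $n_t\ge pn$ and $\alpha_t\ge e^{-\gamma_nn}$. Suppose also that one of the following holds:
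\begin{enumerate}
\item[(a)] the number of switches is $o_{\Prb}(\sqrt n)$;
\item[(b)] whenever $\Vol(\R)>0$, the law of $Y$ given $X\in\R$ is not supported on an arithmetic progression;
\item[(c)] the jittered version is used, with $r_n\to\infty$ and $r_n=o(\sqrt n)$.
\end{enumerate}
Then, for both the clipped and the unclipped test,
\[
\limsup_{n\to\infty}\Prb\bigl(\tau<\infty,\ \mu(\R_\tau)\le0\bigr)\le\alpha .
\]
Under the exactness conditions, this probability converges to $\alpha$.
\end{theorem}

A proof is given in Appendix~\ref{app:main}. Conditions (b) and (c) place no limit on the number of tests. Condition (a) holds whenever there are $o(\sqrt n)$ tests, so the theorem contains the guarantee under \eqref{eq:old}. It also holds with any number of tests when $\E[Y\mid X]\le0$ a.s., since there are then no switches.

To reach regions of vanishing probability, we impose the moment bounds conditionally on $X$. The next result concerns the tests without jitter.

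\begin{theorem}[Finite-sample validity for small subgroups]\label{thm:finite}
Fix $\delta\in(0,1/2)$ and $H>1$. Assume $\E[|Y|^{2+\delta}\mid X]\le H$ and $\Var(Y\mid X)\ge1/H$ a.s. Suppose that every tested stage has $n_t\ge n_{\min}\ge1$ and $\alpha_t\ge\exp(-Hn_t^{1-\delta})$, and that one of the following holds:
\begin{enumerate}
\item[(a)] for every $N\ge1$, at most $HN^{1/2-\delta}$ switches have $n_t\le N$;
\item[(b)] $|\E[e^{i\theta Y}\mid X]|\le1-1/H$ a.s.\ for every $|\theta|\ge1$.
\end{enumerate}
Then there are $C,c>0$, depending only on $(\alpha,\delta,H)$, such that for every $n$ and both tests,
\[
\Prb\bigl(\tau<\infty,\ \mu(\R_\tau)\le0\bigr)\le\alpha+Cn_{\min}^{-c}.
\]
Under the exactness conditions, this probability is also at least $\alpha-Cn_{\min}^{-c}$.
\end{theorem}

A proof is given in Appendix~\ref{app:finite}. The bound is uniform over distributions and strategies satisfying the hypotheses, so it covers triangular arrays with $n_{\min}\to\infty$ arbitrarily slowly.

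\subsection{The conditions are sharp}

\begin{theorem}[Failures of validity]\label{thm:sharp}
Fix $\alpha<1/2$ and $\gamma>0$. For each description below, there are a distribution with $\Var(Y\mid X)>0$ and strategies testing only at $n_t\ge n/3$ that fit the description for large $n$, and for which the Type I error of both tests without jitter has limit superior greater than $\alpha$:
\begin{enumerate}
\item[(i)] $\E|Y|^q<\infty$ for all $0<q<2$, and there is one test, at level $\alpha$;
\item[(ii)] $Y$ is bounded with a density given $X$, and there are at most two tests, at levels at least $e^{-\gamma n}$;
\item[(iii)] $Y\in\{-1,1\}$, and there are at most $\gamma\sqrt n$ tests, at levels at least $c/\sqrt n$ for some $c>0$.
\end{enumerate}
\end{theorem}

A proof is given in Appendix~\ref{app:sharp}. Part (i) is a familiar weakness of the $t$-test, in the spirit of \cite{BS}. In (ii), an extreme quantile magnifies the error in the estimated variance until the truncation point tracks the statistic itself. In (iii), the analyst moves the threshold cheaply between lattice points while the region is non-null, and moves it across lattice points only while the region is null. The binomial test of \cite{CSJ} is unaffected by (iii).

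\section{Practical considerations}

Consider the schedule that spends $\alpha$ linearly in $n_t$ down to $n_{\min}$, as in \cite[Section~4.2]{CSJ}, but with no floor. Its nonzero levels are at least $\alpha/n$. It therefore meets the level condition of Theorem~\ref{thm:main}, and that of Theorem~\ref{thm:finite} for large $n$ if $n_{\min}\ge(\log n)^2$. For lattice outcomes, such as weighted binary responses in a balanced trial, Theorem~\ref{thm:main} offers two remedies: use the jitter, or keep a floor with $\sqrt n\,\alpha_{\min}\to\infty$. By Theorem~\ref{thm:sharp}, a floor of order $n^{-1/2}$ can be too low.

\section{Discussion}

Under the conditions above, chiseling can test every region it visits, with only a finite variance, and can use its whole error budget. Two questions remain open here.
\begin{itemize}
\item \emph{What is the best rate?} We have not optimized the exponent in Theorem~\ref{thm:finite}, and its constants are not intended for numerical use.
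\item \emph{Can nuisance functions be cross-fitted?} Our proof uses the fact that the thresholds depend on the hidden data only through $(S_0,Q_0)$. Cross-fitting destroys this structure.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{BS} R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1956.
\bibitem{BM} P. Berthet and D. M. Mason. Revisiting two strong approximation results of Dudley and Philipp. \emph{IMS Lecture Notes Monogr. Ser.} 51, 155--172, 2006.
\bibitem{CSJ} N. Cheng, A. Spector, and L. Janson. Chiseling: powerful and valid subgroup selection via interactive machine learning. arXiv:2509.19490, 2025.
\bibitem{Fraser} D. A. S. Fraser. Sequentially determined statistically equivalent blocks. \emph{Ann. Math. Statist.} 22, 1951.
\bibitem{G} L. Goldstein. Bounds on the constant in the mean central limit theorem. \emph{Ann. Probab.} 38, 2010.
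\bibitem{LD} K. K. G. Lan and D. L. DeMets. Discrete sequential boundaries for clinical trials. \emph{Biometrika} 70, 1983.
\bibitem{Lee} J. D. Lee, D. L. Sun, Y. Sun, and J. E. Taylor. Exact post-selection inference, with application to the lasso. \emph{Ann. Statist.} 44, 2016.
\bibitem{S} C. Stone. A local limit theorem for nonlattice multi-dimensional distribution functions. \emph{Ann. Math. Statist.} 36, 1965.
\bibitem{TT17} X. Tian and J. Taylor. Asymptotics of selective inference. \emph{Scand. J. Statist.} 44, 2017.
\bibitem{TT18} X. Tian and J. Taylor. Selective inference with a randomized response. \emph{Ann. Statist.} 46, 2018.
\bibitem{Z} A. Yu. Zaitsev. On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. \emph{Probab. Theory Related Fields} 74, 1987.
\end{thebibliography}

\appendix

\section{Proofs of main results}

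\subsection{Preliminary results}

For a weight $w:\mathcal X\to[0,1]$, let $\Vol(w)=\E w(X)$ and $P_w(\cdot)=\E[w(X)\one\{Y\in\cdot\}]/\Vol(w)$. We identify regions with their indicators, and write $\mu_t$ and $\sigma_t^2$ for the mean and variance of $P_{\R_t}$. At a tested stage, put $L_t=2+\sqrt{2\log(1/\alpha_t)}$. The first two lemmas are proved in Appendix~\ref{app:support}.

\begin{lemma}[A reserve of hidden points]\label{lem:reserve}
Run chiseling on $N$ i.i.d.\ points, and let $1\le k<N$. On an extended probability space there are a $\sigma$-algebra $\mathcal H$, an $\mathcal H$-measurable set $\mathcal I$ of $k$ indices, and an $\mathcal H$-measurable weight $w$ with the following properties.
\begin{enumerate}
\item[(i)] $\mathcal H$ determines the points outside $\mathcal I$, the set of stages with $n_t>k$, and the history through those stages. At each such stage, $w\le\one_{\R_t}$.
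\item[(ii)] Given $\mathcal H$, the outcomes $(Y_i)_{i\in\mathcal I}$ are i.i.d.\ from $P_w$.
\item[(iii)] $\Prb(\Vol(w)<q)\le2^Nq^k$ for all $q>0$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Stability of the thresholds]\label{lem:stable}
For $a>0$, with the convention $\partial_b\psi_a=0$ at $b=\infty$,
\begin{equation}\label{eq:deriv}
0\le\partial_b\psi_a\le1,\qquad |\partial_s\psi_a|\le\bigl((\psi_a/s)_++2\bigr)(1-\partial_b\psi_a)+3a .
\end{equation}
Let $(B_t)$ and $(B_t')$ solve \eqref{eq:rec} with positive scales $(s_t)$ and $(s_t')$ in place of $(\hat s_t)$. From the first tested stage on,
\[
|B_t-B_t'|\le(1+2A)\max_{j\le t,\ j\text{ tested}}L_j|s_j-s_j'| .
\]
\end{lemma}

Call a class $\cP$ of laws on $\mathbb R$ \emph{regular} if its variances are bounded away from zero and
\[
\omega(M):=\sup_{P\in\cP}\E_P[Y^2\one\{|Y|>M\}]\to0\quad\text{as }M\to\infty .
\]
Put $\eta(\epsilon)=\epsilon^{1/2}+\omega(\epsilon^{-1/2})^{1/2}$. Call $\cP$ \emph{non-lattice} if
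\[
\rho(T):=\sup_{P\in\cP}\ \sup_{1\le|\theta|\le T}|\E_Pe^{i\theta Y}|<1\quad\text{for all }T\ge1 .
\]
In that case, let $j(h)$ be the least integer $j\ge h^{-4}$ with $j^{5/2}h^{-20}\rho(h^{-4})^{2j-2}\le1$.

Whenever a regular class is in use, constants depend only on it and on $\alpha$. In the next two lemmas, which are proved in Appendix~\ref{app:tech}, $W_k=\sum_{i\le k}(Y_i,Y_i^2)$ for i.i.d.\ draws from a law $P$ in a regular class $\cP$, with mean $\mu$ and variance $\sigma^2$.

\begin{lemma}[Shift coupling]\label{lem:shift}
There is a vector $v=(1,\kappa)$, depending only on $P$, with $|\kappa|\le C$ and the following property. Let $1/k\le h\le1/2$ and $|u|\le2h\sqrt k$. For two copies $W_k,W_k'$, write $(e_1,e_2)=W_k-W_k'-uv$.
\begin{enumerate}
\item[(i)] Some coupling has $|e_1|\vee|e_2|\le1/h$ with probability at least $1-Ch$.
\item[(ii)] If $\cP$ is non-lattice and $j(h)\le k/2$, some coupling has $|e_1|\le h^3$ and $|e_2|\le2j(h)/h$ with probability at least $1-Ch$.
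\end{enumerate}
\end{lemma}

\begin{lemma}[Decoupling]\label{lem:decouple}
Let $k^{-1/2}\le\epsilon\le c$ and $\eta=\eta(\epsilon)$. Then $\E|W_k-\E W_k|\le C\eta k$. If $b:\mathbb R^2\to\mathbb R$ is $\epsilon$-Lipschitz, an extended space carries independent variables $\bar b$ and $Z\sim\mathcal N(0,1)$ with
\[
\E|b(W_k)-\bar b|+\E\Bigl|\sum_{i\le k}Y_i-k\mu-\sigma\sqrt k\,Z\Bigr|\le C\eta\sqrt k .
\]
\end{lemma}

\subsection{Error control for a block of tests}

Fix a regular class $\cP$, and fix $K$ such that $2/K\le\Var_P(Y)\le\E_PY^2\le K/2$ on $\cP$. Let $W=(S_0,Q_0)$. For a hypothetical value $z\in\mathbb R^2$ of $W$, define $s_t(z)>0$ by
\[
s_t(z)^2=n_t\clip_{[1/K,K]}\left(\frac{z_2-(Q_0-Q_t)}{n_t}-\Bigl[K\wedge\frac{(z_1-D_t)^2}{n_t^2}\Bigr]\right).
\]
Let $B_t(z)$ solve \eqref{eq:rec} with these scales, and let $\tau(z)=\min\{t:z_1>B_t(z)\}$. The functions $s_t(\cdot)$ and $B_t(\cdot)$ are $\F_t$-measurable, and $s_t(\cdot)$ is $C/\sqrt{n_t}$-Lipschitz. If $s_t(W)=\hat s_t$ at every tested stage, then $\tau(W)=\tau$.

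The \emph{block} $\T_i$ consists of the tested stages with $2^{i-1}<n_t\le2^i$. Given weights $\chi_t\in[0,1]$ that equal $1$ when $\R_t$ is null, define
\[
F_i(z)=\sum_{t\in\T_i}\chi_t\Bigl(e^{A_{t-1}}\one\{z_1\le B_{t-1}(z)\}-e^{A_t}\one\{z_1\le B_t(z)\}\Bigr).
\]
The expression in parentheses equals $e^{A_t}\one\{\tau(z)=t\}-(e^{A_t}-e^{A_{t-1}})\one\{\tau(z)\ge t\}$. Hence $|F_i|\le e^A$. By telescoping, $\sum_iF_i(z)$ is at least $1$ if $\tau(z)$ is a null stage, and at least $1-e^A=-\alpha/(1-\alpha)$ in every case. Thus
\begin{equation}\label{eq:account}
\one\{\tau(W)<\infty,\ \mu_{\tau(W)}\le0\}\le\alpha+(1-\alpha)\sum_iF_i(W),
\end{equation}
with equality if all tested regions are null and the budget is exact.

For a nonempty block with first stage $\nu$, let $N=n_\nu$ and choose $h\in(0,1/2]$. We use either \emph{hard} or \emph{soft} weights, given respectively by
\[
\chi_t=\one\{\mu_t\le0\}\qquad\text{and}\qquad\chi_t=\left(1-\frac{\sqrt N}{h}\,\frac{(\mu_t)_+\Vol(\R_t)}{\Vol(\R_\nu)}\right)_+ .
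\]

\begin{prop}[One block]\label{prop:block}
Fix a block $\T=\T_i$, write $F=F_i$, and condition on $\F_\nu$ on the event that $\T$ is nonempty. Suppose that $P_w\in\cP$ whenever $\Vol(w)\ge\Vol(\R_\nu)/64$. Suppose also that, for a constant $\epsilon$, all tested stages with $n_t>2^{i-1}$ satisfy $L_t\le\epsilon\sqrt{n_t}$. Let $\eta=\eta(\epsilon)$, let $J$ count the switches in $\T$, and put
\[
\Delta=h^c+h^{-3}\eta+
\begin{cases}
\E\bigl[1\wedge J/(h^2\sqrt N)\bigr]&\text{hard weights},\\
h^{-3}\epsilon\,j(h)&\text{soft weights, $\cP$ non-lattice},\\
1/(hr_n)+h^{-3}r_n/\sqrt N&\text{soft weights, jittered test}.
\end{cases}
\]
Then
\[
\Prb\bigl(s_t(W)\ne\hat s_t\text{ for some }t\in\T\bigr)\le C\Delta,\qquad \E F(W)\le C\Delta .
\]
Under the exactness conditions, also $\E F(W)\ge-C\Delta$.
\end{prop}

\begin{proof}
Since $F$ is bounded, we may assume that $\Delta$ is below a small constant. Then $h$ is small and $N^{-1/2}\le\epsilon\le h^6$. By Lemma~\ref{lem:stable}, every threshold appearing in $F$ is either identically infinite or $C\epsilon$-Lipschitz. We treat the tests without jitter first.

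\medskip\noindent\textbf{Step 1: a typical event.}
Apply Lemma~\ref{lem:reserve} to the $N$ points in $\R_\nu$, with $k=\lfloor N/2\rfloor\ge N/3$. The event $\cE_0=\{\Vol(w)\ge\Vol(\R_\nu)/64\}$ has probability at least $1-2^{-N}$. On it, every $t\in\T$ satisfies
\begin{equation}\label{eq:mass}
\Vol(\R_t)\ge\Vol(\R_\nu)/64 .
\end{equation}
Under \eqref{eq:mass} we have $P_{\R_t}\in\cP$, and for both kinds of weights,
\begin{equation}\label{eq:theta}
\chi_t>0\quad\Longrightarrow\quad\theta_t:=n_t\mu_t/\sqrt N\le64h .
\end{equation}

By untarnishedness, $W-\E[W\mid\F_t]=(S_t,Q_t)-n_t(\mu_t,\mu_t^2+\sigma_t^2)$. Doob's inequality and Lemma~\ref{lem:decouple} show that this vector has norm at most $cN$ for all $t\in\T$, except with probability $C\eta$. For small $c$, this and \eqref{eq:mass} make both truncations in $s_t(W)$ inactive. That proves the first assertion.

Let $\Lambda=c_0\sqrt{\log(1/h)}$, with $c_0$ fixed in Step 3. We may assume $\Lambda\ge1$. Define
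\[
\cE=\cE_0\cap\bigl\{|S_t-n_t\mu_t|\le\Lambda\sqrt N\text{ for all }t\in\T\bigr\}.
\]
Consider the martingale $M_t=(\E[S_0\mid\F_t]-\E S_0)/\sqrt N$, $t\ge\nu$, closed by $M_\infty=(S_0-\E S_0)/\sqrt N$. We have $S_t-n_t\mu_t=\sqrt N(M_\infty-M_t)$. Doob's inequality for the submartingale $(|M_t|-\Lambda/4)_+$ and the normal approximation in Lemma~\ref{lem:decouple} give
\begin{equation}\label{eq:typical}
\Prb(\cE^{\mathsf c})\le2^{-N}+\frac4\Lambda\E(|M_\infty|-\Lambda/4)_+\le C(e^{-c\Lambda^2}+\eta)\le C\Delta .
\end{equation}

\medskip\noindent\textbf{Step 2: smoothing.}
Let $g$ be the symmetric triangular density on $[-h,h]$, and $G$ its distribution function. On $\cE_0$, let $v$ be the vector of Lemma~\ref{lem:shift} for $P_w$. Elsewhere, let $v=(1,0)$. We claim that
\begin{equation}\label{eq:smooth}
|\E F(W)-\E\bar F|\le C\Delta,\qquad\text{where }\bar F=\int F(W+\sqrt N\,xv)\,g(x)\,dx .
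\end{equation}

Condition on $\mathcal H$, on $\cE_0$. Then $F$ is a fixed function, and $W$ is a constant plus a sum $W_k$. Let $\mathrm{TV}$ be the total variation of $\chi_t$ along $\T$. Since $A_t$ and $B_t$ change only at tested stages, summation by parts gives
\[
F(z)=\sum_l\pi_l\one\{d_l(z)\le0\},\qquad\sum_l|\pi_l|\le e^A(\mathrm{TV}+2),
\]
where each $d_l(z)$ has the form $z_1-B_t(z)$. For hard weights, $\mathrm{TV}\le J$. For soft weights, nestedness gives
\[
\mathrm{TV}\le(\sqrt N/h)\,\E[|Y|\mid X\in\R_\nu]\le C\sqrt N/h .
\]

Suppose that for each $|u|\le h\sqrt N$ we have a coupling as in Lemma~\ref{lem:shift} for which $|e_1|+\epsilon|e_2|\le d$ with probability at least $1-Ch$. On that event, the values of a finite $d_l$ at the two coupled points differ by at most $Cd$. Therefore
\[
|\E F(W)-\E F(W+uv)|\le Ch+\sum_l|\pi_l|\,\Prb\bigl(|d_l(W+uv)|\le Cd\bigr).
\]
The map $u\mapsto d_l(W+uv)$ increases at rate at least $1/2$, and $g\le1/h$. Averaging over $u$ therefore gives the bound
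\begin{equation}\label{eq:coupled}
Ch+C(\mathrm{TV}+2)\,d/(h\sqrt N).
\end{equation}
For hard weights, use Lemma~\ref{lem:shift}(i), with $d=2/h$. For soft weights, use part (ii), with $d=h^3+2\epsilon j(h)/h$. Its condition $j(h)\le k/2$ holds because $\epsilon j(h)\le\Delta$ and $\epsilon\ge N^{-1/2}$. Taking the minimum of \eqref{eq:coupled} and the trivial bound $2e^A$, and then averaging over $\mathcal H$, proves \eqref{eq:smooth}.

\medskip\noindent\textbf{Step 3: integrating over the budget.}
Fix the data and $v$. Put $W(u)=W+\clip_{[-h\sqrt N,h\sqrt N]}(u)\,v$. The equation $S_0+u=B_t(W(u))$ has a unique root $u_t$, which we take to be $\infty$ if $B_t\equiv\infty$. The roots are nonincreasing in $t$, and $S_0+u\le B_t(W(u))$ holds exactly when $u\le u_t$. For $t\in\T$, define
\[
x_t=\frac{S_t}{\sqrt N},\qquad b_t=\frac{S_t+u_{t-1}}{\sqrt N},\qquad b_t'=\frac{S_t+u_t}{\sqrt N},\qquad\varsigma_t=\frac{s_t(W(u_t))}{\sqrt N}.
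\]
Then $\varsigma_t\in\mathcal S:=[(2K)^{-1/2},K^{1/2}]$, and
\begin{equation}\label{eq:Fbar}
\bar F=\sum_{t\in\T}\chi_te^{A_{t-1}}\bigl[G(b_t-x_t)-e^{a_t}G(b_t'-x_t)\bigr].
\end{equation}

These quantities nearly satisfy the original recursion. Let $b_t''=(B_{t-1}(W(u_t))-D_t)/\sqrt N$. By \eqref{eq:rec},
\[
\log\Phi(b_t''/\varsigma_t)-\log\Phi(b_t'/\varsigma_t)\le a_t,
\]
with equality for the unclipped test. Either $b_t''=b_t=\infty$, or the Lipschitz bound gives $|b_t''-b_t|\le C\epsilon(b_t-b_t')$. Since $\log\Phi$ is increasing and concave, replacing $b_t''$ by $b_t$ multiplies the left side by $1+O(\epsilon)$. Hence
\begin{equation}\label{eq:aprime}
b_t'=\psi_{a_t'}(b_t,\varsigma_t)\quad\text{for some }0\le a_t'\le(1+C\epsilon)a_t,
\end{equation}
and $|a_t'-a_t|\le C\epsilon a_t$ for the unclipped test.

The path $y_t(r)=\psi_r(b_t,\varsigma_t)$ has derivative $-V(y_t(r),\varsigma_t)$, where
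\[
V(y,s)=\frac{s}{\lambda(y/s)}=s\int_0^\infty e^{xy/s-x^2/2}\,dx .
\]
So, for every $a\ge0$,
\begin{equation}\label{eq:flow}
G(b_t-x_t)-e^aG(y_t(a)-x_t)=\int_0^ae^r\bigl[g(y_t(r)-x_t)V(y_t(r),\varsigma_t)-G(y_t(r)-x_t)\bigr]dr .
\end{equation}

The integral formula shows that $V$ increases in $y$. It also shows that, for $s\in\mathcal S$, the function $V$ and its first derivatives are bounded by $C\exp(Cy_+^2)$. Choose $c_0$ so small that this is at most $Ch^{-1/2}$ for $y\le\Lambda+2$. Define
\[
\zeta(y)=\clip_{[0,1]}(\Lambda+2-y),\qquad\Gamma(y,s,x)=\zeta(y)\bigl[g(y-x)V(y,s)-G(y-x)\bigr].
\]
On $\mathbb R\times\mathcal S\times\mathbb R$ we have $\Gamma\ge-1$, and both $|\Gamma|$ and the Lipschitz constant of $\Gamma$ are at most $Ch^{-5/2}$. Also, $\Gamma$ vanishes for $y\ge\Lambda+2$. Where $\psi_r\le\Lambda+2$, \eqref{eq:deriv} gives $|\partial_s\psi_r|\le C\Lambda$. Thus, for $0<r\le A$,
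\begin{equation}\label{eq:lip}
(b,s,x)\mapsto\Gamma(\psi_r(b,s),s,x)\quad\text{is $Ch^{-3}$-Lipschitz},
\end{equation}
and the same holds in $(s,x)$ at $b=\infty$. We compare $\bar F$ with
\[
I=\sum_{t\in\T}\chi_te^{A_{t-1}}\int_0^{a_t}e^r\,\Gamma(y_t(r),\varsigma_t,x_t)\,dr .
\]

\emph{Upper bound.} On $\cE$, if $\chi_t>0$, then $x_t\le\Lambda+64h$ by \eqref{eq:theta}. So $g(y-x_t)=0$ wherever $\zeta(y)<1$. It follows that the bracket in \eqref{eq:flow} is at most $\Gamma(y_t(r),\varsigma_t,x_t)$, and that the nonincreasing function $r\mapsto G(y_t(r)-x_t)$ is $Ch^{-3}$-Lipschitz. By \eqref{eq:aprime},
\[
G(b_t'-x_t)\ge G(y_t(a_t)-x_t)-Ch^{-3}\epsilon a_t .
\]
Using \eqref{eq:flow} with $a=a_t$ in \eqref{eq:Fbar}, and $\sum_ta_t\le A$, we get $\bar F\le I+Ch^{-3}\epsilon$ on $\cE$. Off $\cE$ we still have $\bar F\le C$ and $I\ge-C$. So \eqref{eq:typical} gives
\begin{equation}\label{eq:upper}
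\E\bar F\le\E I+C\Delta .
\end{equation}

\emph{Lower bound.} Assume the exactness conditions. The bracket in \eqref{eq:flow} is always at least $\Gamma(y_t(r),\varsigma_t,x_t)-\one\{y_t(r)>\Lambda+1\}$. Taking $a=a_t'$ and using $|a_t'-a_t|\le C\epsilon a_t$, we get
\[
\bar F\ge I-Ch^{-3}\epsilon-C\Theta,\qquad\Theta:=\sum_{t\in\T}\int_0^{a_t'}\one\{y_t(r)>\Lambda+1\}\,dr\le2A .
\]
For $0\le r\le a_t'$, the path $y_t(r)-x_t$ descends from $u_{t-1}/\sqrt N$ to $u_t/\sqrt N$. Different stages therefore traverse non-overlapping intervals. On $\cE$ we now have $|x_t|\le\Lambda$. If a path is at position $q$ while $y_t(r)>\Lambda+1$, then $q>0$ and $y_t(r)\ge\Lambda\vee(q-\Lambda)$. Its speed is at least $c\exp(cy_t(r)^2)$. Hence, on $\cE$,
\[
\Theta\le C\int_0^\infty\exp\bigl(-c[\Lambda\vee(q-\Lambda)]^2\bigr)\,dq\le Ch^c .
\]
With \eqref{eq:typical}, this gives
\begin{equation}\label{eq:lower}
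\E\bar F\ge\E I-C\Delta .
\end{equation}

\medskip\noindent\textbf{Step 4: the Gaussian calculation.}
Stages violating \eqref{eq:mass} contribute at most $Ch^{-3}2^{-N}$ to $\E I$ in absolute value. Fix $t$ and condition on $\F_t$, on the $\F_t$-measurable event that $t\in\T$, that $\chi_t>0$, and that \eqref{eq:mass} holds. Then $W$ is a constant plus a sum of $n_t$ i.i.d.\ vectors $(Y,Y^2)$ with $Y\sim P_{\R_t}$. Since $|W(u)-W|\le Ch\sqrt N$, we have pathwise
\[
b_t=\frac{B_{t-1}(W)-D_t}{\sqrt N}+O(\epsilon),\qquad\varsigma_t=\frac{s_t(W)}{\sqrt N}+O(\epsilon).
\]
Moreover, $s_t(\E[W\mid\F_t])/\sqrt N=\sigma_t\sqrt{n_t/N}=:\bar s\in\mathcal S$. By Lemma~\ref{lem:decouple}, the triple $(b_t,\varsigma_t,x_t)$ is within $C\eta$ in conditional $L^1$ of $(\bar b,\bar s,\theta_t+\bar sZ)$, where $Z$ is standard normal and independent of $\bar b$. If $b_t=\infty$, take $\bar b=\infty$. By \eqref{eq:lip}, this substitution changes the conditional mean of each integrand in $I$ by at most $Ch^{-3}\eta$.

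Now condition on $\bar b$ as well, which fixes $y=\psi_r(\bar b,\bar s)$. Convolution with $g$ changes the density and distribution function of $\mathcal N(\theta_t,\bar s^2)$ by $O(h)$, uniformly. Since $\zeta V\le Ch^{-1/2}$,
\[
\E\,\Gamma(y,\bar s,\theta_t+\bar sZ)=\frac{\zeta(y)}{\bar s}\,\varphi\Bigl(\frac{y-\theta_t}{\bar s}\Bigr)\bigl[V(y,\bar s)-V(y-\theta_t,\bar s)\bigr]+O(h^{1/2}).
\]
The leading term is nonpositive if $\theta_t\le0$, zero if $\theta_t=0$, and at most $Ch^{1/2}$ if $0<\theta_t\le64h$. So the conditional mean of the $t$th term of $I$ is at most $Ca_t(h^{1/2}+h^{-3}\eta)$. Under the exactness conditions, the same bound holds in absolute value. Summing with $\sum_ta_t\le A$ gives $\E I\le C\Delta$ in general and $|\E I|\le C\Delta$ under the exactness conditions. Together with \eqref{eq:smooth}, \eqref{eq:upper}, and \eqref{eq:lower}, this proves the proposition without jitter.

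\medskip\noindent\textbf{The jittered test.}
Read $S_t+\xi$ for $S_t$ throughout, so that $W$ gains the independent centered summand $(\xi,0)$. The bounds of Lemma~\ref{lem:decouple}, and hence Steps 1 and 4, hold with $\eta+r_n/\sqrt N$ in place of $\eta$. Step 3 is unchanged. In Step 2, apply Lemma~\ref{lem:shift}(i), and then couple the two copies of $\xi$ maximally so that their difference cancels $e_1$. When $|e_1|\le1/h$, this fails with probability at most $1/(hr_n)$. Up to that additional error, \eqref{eq:coupled} holds with $d=\epsilon/h$, and it is then at most $C(h+h^{-3}\epsilon)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Choose $q>0$ with $2q^{p/2}<1$. Lemma~\ref{lem:reserve}, with $N=n$ and $k=\lceil pn\rceil-1$, shows that all tested regions have mass at least $q$ with probability tending to one.

Let $\cP=\{P_w:\Vol(w)\ge q/64\}$. Then $\omega(M)\le(64/q)\E[Y^2\one\{|Y|>M\}]\to0$. Choose $v_0>0$ with $\Prb(\Var(Y\mid X)<v_0)\le q/128$. Every $P_w\in\cP$ has variance at least $\E[w(X)\Var(Y\mid X)]/\Vol(w)\ge v_0/2$. So $\cP$ is regular.

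Under (b), $\cP$ is also non-lattice. Otherwise there are weights $w_l$ of mass at least $q/64$, and frequencies $\theta_l\to\theta\ne0$, with $|\E[w_l(X)e^{i\theta_lY}]|/\Vol(w_l)\to1$. Along a subsequence, $w_l$ converges weakly in $L^2$ of the law of $X$ to a weight $w$. Since $e^{i\theta_lY}\to e^{i\theta Y}$ in $L^2$, we obtain $|\E[w(X)e^{i\theta Y}]|=\Vol(w)>0$. Thus $e^{i\theta Y}$ is a.s.\ constant on $\{w(X)>0\}$, contradicting (b).

The nonempty blocks lie among a fixed set of at most $2+\log_2(1/p)$ indices. On the $\F_\nu$-measurable event $\{\Vol(\R_\nu)\ge q\}$, Proposition~\ref{prop:block} applies to each block with
\[
\epsilon=(2+\sqrt{2\gamma_nn})/\sqrt{pn}\to0 .
\]
Use hard weights under (a), and soft weights under (b) or (c). For fixed $h$, the mean of $\Delta$ has limit superior at most $h^c$ in each case. The exceptional events contribute $o(1)$, since $|F_i|\le e^A$. Hence $\Prb(\tau\ne\tau(W))$ and $\sum_i\E F_i(W)$ both have limit superior at most $Ch^c$. Take expectations in \eqref{eq:account} and let $h\downarrow0$. Under the exactness conditions, \eqref{eq:account} is an equality and the bounds on $\E F_i(W)$ are two-sided.
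\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

\begin{proof}
Let $\cP$ consist of all laws with $\E|Y|^{2+\delta}\le H$ and variance at least $1/H$. Under (b), also require $|\E e^{i\theta Y}|\le1-1/H$ for $|\theta|\ge1$. This class depends only on $(\delta,H)$ and contains every $P_w$ with $\Vol(w)>0$. It has $\omega(M)\le HM^{-\delta}$, and under (b) it has $j(h)\le Ch^{-4}$.

For block $\T_i$, the level condition lets us take $\epsilon=C2^{-i\delta/2}$, so $\eta\le C2^{-i\delta^2/8}$. Take $h=2^{-1-i\delta^2/32}$. Under (a), use hard weights and $J/\sqrt N\le C2^{-i\delta}$. Under (b), use soft weights and $h^{-3}\epsilon j(h)\le Ch^{-7}\epsilon$. In both cases $\Delta\le C2^{-ci}$. Only blocks with $2^i\ge n_{\min}$ can be nonempty, and over these the bounds sum to at most $Cn_{\min}^{-c}$. Both conclusions now follow from Proposition~\ref{prop:block} and \eqref{eq:account}.
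\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}[Proof of (i)]
Let $T$ be independent of $X$. Let it equal $y_k=e^{k^2}$ with probability $p_k=(k!)^3e^{-2k^2}$ for $k\ge1$, and zero otherwise. Then $Y=\E T-T$ has mean zero and moments of all orders below two. Test only $\R_0$, along the sample sizes $n=\lfloor1/(kp_k)\rfloor$.

With probability tending to one, no $T_i$ reaches $y_k$. Also $\E[T^2\one\{T<y_k\}]\le v_k:=2((k-1)!)^3$. Hence $S_0\ge np_ky_k-O_{\Prb}(\sqrt{nv_k})$ and $\hat s_0=O_{\Prb}(\sqrt{nv_k})$, with $\hat s_0>0$ with probability tending to one. Since $np_k^2y_k^2/v_k\sim k^2/2$, the rejection probability tends to one.
\end{proof}

\begin{proof}[Proof of (ii)]
For small $\beta>0$, take independent $X\sim\mathrm{Bern}(1/2)$, $T\sim\mathrm{Bern}(\beta)$, and $U\sim\mathrm{Unif}[-1,1]$. Put $Y=T+\beta(4X-1+U)$. Its mean is $\mu=2\beta$, its variance is $\sigma^2=\beta+O(\beta^2)$, and the region $\{0\}$ has mean zero. Test $\R_0$ at level
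\[
\alpha_0=1-\Phi\bigl((\sqrt n\mu+\beta^{3/4})/\sigma\bigr).
\]
Then $n^{-1}\log(1/\alpha_0)\to\mu^2/(2\sigma^2)$, which is less than $\gamma$ for small $\beta$. Shrink to $\R_1=\{0\}$, using the score $-x$ and the cap $-1/2$. If $n_1\ge n/3$, spend the remaining budget there, so that $\alpha_1\to\alpha$.

By the delta method, $(B_0-S_0)/\sqrt n$ is asymptotically normal with mean $\beta^{3/4}$ and variance
\[
\Var\Bigl(\frac{\mu}{2\sigma^2}(Y-\mu)^2-(Y-\mu)\Bigr)=O(\beta^2).
\]
The last bound holds because $\mu/(2\sigma^2)=1+O(\beta)$, $Y-\mu=T+O(\beta)$, and $T^2=T$. Meanwhile, $\hat s_1/\sqrt n$ converges in probability to a constant of order $\sqrt\beta$. So the limiting probability that $d:=(B_0-S_0)/\hat s_1$ lies in $[0,\alpha/2]$ tends to one as $\beta\downarrow0$.

The statistic $Z=S_1/\hat s_1$ is asymptotically standard normal. If $Z>0$ and $0\le d\le\alpha/2$, then for large $n$,
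\[
(1-\alpha_1)\Phi(Z+d)\le(1-\alpha_1)(1+d)\Phi(Z)<\Phi(Z).
\]
Since $(B_0-D_1)/\hat s_1=Z+d$, both tests then have $\tau=1$. The limit inferior of the Type I error can therefore be made larger than any number below $1/2$.
\end{proof}

\begin{proof}[Proof of (iii)]
Let $X\sim\mathrm{Unif}(-1,1)$ and $Y\in\{-1,1\}$, with $\E[Y\mid X]=\operatorname{sign}(X)/2$. Put $z=\Phi^{-1}(1-\alpha)>0$. Fix a small $\beta\in(0,\gamma/3)$ and let $J=\lfloor\beta\sqrt n\rfloor$. Starting from $\R_0=(-1,1)$, remove intervals of length $8/\sqrt n$ alternately from the left and right ends, $2J$ times in all. Each removal takes $n+1$ repetitions of a step with score $\pm x$ and a fixed cap. We index only the resulting regions, as $\R_0,\dots,\R_{2J}$. Then $\mu_t=0$ for even $t$, and $\mu_t=2/(\sqrt n\Vol(\R_t))$ for odd $t$.

The martingale $M_t=\E[S_0\mid\F_t]=D_t+n_t\mu_t$ ends at $D_{2J}$. This is a sum of $n$ i.i.d.\ centered variables in $[-1,1]$ with variance at most $8\beta$, so $\E M_{2J}^4\le3(8\beta n)^2+n$. Call $t$ \emph{good} if
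\[
|M_s|\le\tfrac12(z\wedge1)\sqrt n\quad\text{and}\quad n_s\ge(1-9\beta)n\qquad\text{for all }s\le t .
\]
By Doob's inequality and the law of large numbers, all stages are good with probability $1-O(\beta^2)-o(1)$.

Let $x_0$ be an integer with the parity of $n$, within $1$ of $\sqrt n(z+3\beta/2)$. Define the targets $b_{-1}=\infty$, $b_0=x_0-\beta$, and
\[
b_{2j-1}=x_0-2j+\beta,\qquad b_{2j}=x_0-2j-\beta\qquad(1\le j\le J).
\]
Test exactly the good stages, with the $\F_t$-measurable choice
\[
a_t=\log\Phi\Bigl(\frac{b_{t-1}-D_t}{\sqrt{n_t}}\Bigr)-\log\Phi\Bigl(\frac{b_t-D_t}{\sqrt{n_t}}\Bigr).
\]
For small $\beta$ and large $n$, the quantity $(b_t-D_t)/\sqrt{n_t}$ is positive and bounded at good stages, and it is at least $z+1$ at good odd stages. So all nonzero levels are at least $c/\sqrt n$. The odd stages together cost at most $2\beta\lambda(z+1)+O(\beta^2)$, and the even stages after stage $0$ cost $O(\beta^2)$. Since $\lambda(z+1)\le e^{-1/2}\lambda(z)\le\frac23\lambda(z)$,
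\begin{align*}
\sum_ta_t&\le-\log\Phi(z+3\beta/2)+\tfrac43\beta\lambda(z)+O(\beta^2)+o(1)\\
&=A-\tfrac16\beta\lambda(z)+O(\beta^2)+o(1).
\end{align*}
This bound is deterministic, so the budget is valid for small $\beta$ and large $n$.

Suppose all stages are good and $|S_0|\le n^{0.6}$. With the scales $\sqrt{n_t}$, the recursion \eqref{eq:rec} produces exactly the targets $b_t$, clipped or not. Since $Q_t=n_t$, we have $|\hat s_t-\sqrt{n_t}|\le S_t^2/n_t^{3/2}=O(n^{-0.3})$. Lemma~\ref{lem:stable} then gives $\max_t|B_t-b_t|=O(n^{-0.3}\sqrt{\log n})<\beta$. The sum $S_0$ has the parity of $n$. So whenever $S_0\ge x_0-2J$, a rejection occurs, and the first one is at an even stage, which is null. By the central limit theorem, the Type I error has limit inferior at least
\[
1-\Phi(z-\beta/2)-O(\beta^2)=\alpha+\tfrac12\beta\varphi(z)-O(\beta^2),
\]
which exceeds $\alpha$ for small $\beta$.
\end{proof}

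\section{Proofs of supporting lemmas}\label{app:support}

\subsection{Proof of Lemma~\ref{lem:reserve}}

\begin{proof}
Append a final step with a constant score and an infinite cap, so that every point is eventually removed. Attach independent uniforms $U_i$ to the points, as in the tiebreaking device of \cite{CSJ}. List the points in order of removal, breaking ties by increasing $U_i$. Let $\mathcal I$ index the last $k$ points, and let $\mathcal H$ be generated by $\mathcal I$ and $(X_i,Y_i,U_i)_{i\notin\mathcal I}$.

Fix a set $\mathcal I_0$ of $k$ indices. Run the analyst's strategy, taking each minimum only over points outside $\mathcal I_0$, until the last of those points is removed. Let $\R$ and $f$ be the region and score entering that step, and let $(\theta,u)$ be the score and uniform of that last point. Define
\[
\R^*=\{(x,u'):x\in\R,\ (f(x),u')>(\theta,u)\text{ lexicographically}\}.
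\]
This set depends only on the points outside $\mathcal I_0$.

Up to null sets, $\mathcal I=\mathcal I_0$ holds exactly when $(X_i,U_i)\in\R^*$ for all $i\in\mathcal I_0$. Indeed, under either condition, induction over the steps shows that the points of $\mathcal I_0$ alter none of the score thresholds through that step. The two runs then agree, and both conditions say that these points come last.

Let $w(x)=\Prb((x,U)\in\R^*)$ for an independent uniform $U$, computed with $\mathcal I_0=\mathcal I$. Independence of the points gives (ii). It also gives $\Prb(\mathcal I=\mathcal I_0,\Vol(w)<q)\le q^k$, and summing over $\mathcal I_0$ gives (iii). Finally, the stages with $n_t>k$ are those up to the one with region $\R$. This gives (i).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stable}}

\begin{proof}
We use the standard fact that $\lambda'(x)=-\lambda(x)(x+\lambda(x))\in(-1,0)$. Thus $\lambda$ decreases, $x+\lambda(x)$ is positive and increasing, and the sum of these two functions is at least $\lambda(0)>2/3$.

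Let $x=b/s<\infty$ and $y=\psi_a(b,s)/s$, so that $a=\int_y^x\lambda$. Differentiation gives
\[
q:=\partial_b\psi_a=\frac{\lambda(x)}{\lambda(y)}=e^{-I},\qquad I:=\int_y^x(r+\lambda(r))\,dr,\qquad\partial_s\psi_a=y(1-q)-(x-y)q .
\]
Since $x-y\le(a+I)/\lambda(0)$ and $Ie^{-I}\le1-e^{-I}$, we have $(x-y)q\le(a+1-q)/\lambda(0)$. If $y<0<x$, then $|y|\le a/\lambda(0)$. If $x\le0$, then $|y|\le\lambda(y)$, so
\[
|y|(1-q)\le\lambda(y)-\lambda(x)\le x-y\le a/\lambda(0).
\]
In all cases, $|y|(1-q)\le y_+(1-q)+a/\lambda(0)$. This proves \eqref{eq:deriv} for finite $b$. At $b=\infty$ we have $|\partial_s\psi_a|=|y|\le y_++a/\lambda(0)$.

Let $E$ be the maximum in the statement. We show $|B_j-B_j'|\le(1+2A_j)E$ by induction on $j\le t$, treating two infinite thresholds as equal. At a tested stage, $y_++2\le L_j$, because $y\le\Phi^{-1}(1-\alpha_j)\le\sqrt{2\log(1/\alpha_j)}$. By the mean value theorem and \eqref{eq:deriv}, for some $q\in[0,1]$ the two values of $\psi_{a_j}$ differ by at most
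\[
q(1+2A_{j-1})E+\bigl(L_j(1-q)+3a_j\bigr)E/L_j\le(1+2A_j)E .
\]
The maximum and minimum in \eqref{eq:rec} preserve this bound.
\end{proof}

\section{Proofs of technical lemmas}\label{app:tech}

We use two published results.

\emph{Gaussian coupling} (\cite{Z}, in the form of \cite[inequality (1.1)]{BM}). Consider a sum of independent centered vectors in $\mathbb R^2$, each of norm at most $M$. For every $x>0$, it can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $x$ with probability at most $Ce^{-cx/M}$. The constants are universal.

\emph{Mean central limit theorem} \cite{G}. A sum of $k$ i.i.d.\ centered variables with variance $\sigma^2>0$ and third absolute moment $m_3$ is within $L^1$-Wasserstein distance $m_3/\sigma^2$ of $\mathcal N(0,k\sigma^2)$.

\subsection{Proof of Lemma~\ref{lem:shift}}

\begin{proof}
By regularity, there is an $M_0$ such that every $P\in\cP$ gives $[-M_0,M_0]$ mass at least $1/2$ and has conditional variance at least $c$ there. Let $\Sigma$ be the covariance of $(Y,Y^2)$ given $|Y|\le M_0$, and put $\kappa=\Sigma_{12}/\Sigma_{11}$.

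(i) Give the two copies the same observations outside $[-M_0,M_0]$, at the same indices, and condition on these. Except with probability $C/k\le Ch$, the number $k'$ of remaining observations is at least $k/4$. In each copy, their sum can be coupled to within $1/(2h)$ of a Gaussian vector with the same mean and covariance $k'\Sigma$. This fails with probability at most $Ce^{-c/h}\le Ch$.

Such a Gaussian vector is its first coordinate times $v$, plus an independent vector. Shifting it by $uv$ therefore changes its law by at most $|u|/\sqrt{k'\Sigma_{11}}\le Ch$ in total variation. Gluing a maximal coupling of the Gaussian vectors to the two couplings above proves (i).

(ii) Write $j=j(h)$ and $T=h^{-4}$. Let $\Xi$ be independent, with density proportional to $(\sin(x/4)/x)^4$. It is integrable, and its characteristic function vanishes outside $[-1,1]$. Let $f$ be the density of $\sum_{i\le j}(Y_i-\mu)+h^4\Xi$, with Fourier transform $\hat f$. Let $\phi$ be the characteristic function of $Y-\mu$.

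We have $|\phi'(\theta)|\le C|\theta|$. Iterating $1-|\phi(2\theta)|^2\le4(1-|\phi(\theta)|^2)$ and using $\rho(2)<1$ shows that $|\phi(\theta)|\le e^{-c\theta^2}$ on $[-1,1]$. By Cauchy--Schwarz and Plancherel,
\begin{align*}
\|f'\|_1^2&\le\pi\sqrt j\int(1+x^2/j)f'(x)^2\,dx
=\frac{\sqrt j}{2}\int\Bigl(|\theta\hat f|^2+j^{-1}|(\theta\hat f)'|^2\Bigr)d\theta\\
&\le Cj^{-1/2}\int_{-T}^T(1+j\theta^2)^2|\phi(\theta)|^{2j-2}\,d\theta
\le\frac Cj+Cj^{3/2}T^5\rho(T)^{2j-2}\le Ch^4 .
\end{align*}
So a shift of size at most $1/h$ changes this law by at most $Ch$ in total variation.

Apply the construction in (i) to the first $k-j\ge k/2$ summands. Given the outcome, couple the remaining $j$ summands, together with copies $\Xi,\Xi'$, so that the smoothed sums cancel the discrepancy in the first coordinate. Both couplings succeed with probability at least $1-Ch$. In that case $|e_1|=h^4|\Xi-\Xi'|$, and $|e_2|$ is at most $1/h$ plus the two sums of $j$ squared observations. Markov's inequality finishes the proof.
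\end{proof}

\subsection{Proof of Lemma~\ref{lem:decouple}}

\begin{proof}
Put $M=\epsilon^{-1/2}$, so that $M\le\epsilon^{1/2}\sqrt k$. Splitting $Y^2$ at $|Y|=M$ gives
\[
\E|W_k-\E W_k|\le CM\sqrt k+2k\omega(M)\le C\eta k .
\]

Generate the sample as follows. Draw i.i.d.\ $Y_i^\circ$ from $P$ conditioned on $|Y|\le M$. Independently, with probability $P(|Y|>M)$, replace each by a draw from $P$ conditioned on $|Y|>M$. Call the results $Y_i$. Let $\mathcal L$ record which indices were replaced and their new values. Then $\mathcal L$ is independent of $(Y_i^\circ)$.

Put $\bar b=b(\E[W_k\mid\mathcal L])$. Since $\E(Y_i^\circ)^4\le CM^2$, we have $\E|W_k-\E[W_k\mid\mathcal L]|\le CM\sqrt k$. Hence $\E|b(W_k)-\bar b|\le C\epsilon^{1/2}\sqrt k$.

Let $\mu^\circ$ and $\sigma^\circ$ be the mean and standard deviation of $Y_i^\circ$. The mean central limit theorem gives a standard normal $Z$ with
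\[
\E\Bigl|\sum_i(Y_i^\circ-\mu^\circ)-\sigma^\circ\sqrt k\,Z\Bigr|\le2M\le2\eta\sqrt k .
\]
We may construct $Z$ from $(Y_i^\circ)$ and fresh randomness, so it is independent of $\bar b$. Finally, $\E(Y_i-Y_i^\circ)^2\le4\omega(M)$. The centered sums of the $Y_i$ and the $Y_i^\circ$ therefore differ by at most $2\sqrt{k\omega(M)}$ in $L^2$, and $|\sigma-\sigma^\circ|\le2\sqrt{\omega(M)}$. Combining these bounds proves the lemma.
\end{proof}

\end{document}
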